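\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\def\X{\mathcal{X}}
\def\D{\mathcal{D}}
\def\real{\mathbb{R}}
\def\E{\mathbb{E}}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Loss}{Loss}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\osc}{osc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}

\title{Resource-Centric Pricing Matches Efficient Central Planning\\ in Competitive Online Learning Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what shared resources can achieve against selfish online learners when each resource sets its charges alone, from the record of its own use. The agents have arbitrary action sets and run arbitrary no-regret algorithms. Our main result is a dichotomy. Take any resource cost and any benchmark that is a sum over the resources. If the two satisfy a decoupling inequality, a resource-centric mechanism keeps the average cost below the benchmark, up to the agents' average regret and a term of order $T^{-1/2}$. If they do not, the benchmark is NP-hard to attain even for a planner who knows the game and dictates all actions. Local pricing therefore reaches the hardness threshold of approximation for every class of resource costs. This was previously known for special classes, mostly with centrally computed tolls, and fixed local tolls provably miss the threshold. For capacity constraints, we show that in an arbitrary game the loads of each resource can be made asymptotically no worse, in increasing convex order, than a Poisson variable whose mean is the capacity. This bounds the overload without cancellation between rounds, and the Poisson law is best possible.
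\end{abstract}

\section{Introduction}
\textbf{No-Regret Learning - Rationality without a Prescribed Algorithm:}
The operator of a network or a power grid rarely knows how its users make decisions. A weak and plausible hypothesis is that each user does, in the long run, about as well as with her best fixed action \cite{CBL}. Mirror ascent, exponential weights and many bandit methods have this \emph{no-regret} property. A guarantee that rests on this property alone is insensitive to the users' choice of method, step size and feedback.

\textbf{Congestion Games - Competition for Shared Resources:}
When the cost of a resource depends on who uses it, selfish behaviour is inefficient, and tolls are the classical remedy. For unweighted congestion games with convex resource costs, Paccagnan and Gairing \cite{PG} proved that tolls can match the best polynomial-time approximation algorithm. Their tolls come from a convex program that contains the action sets of all agents. The best fixed tolls that depend only on the resource itself are also known, and they are strictly worse \cite{PCFM}. These results suggest that optimal efficiency requires global information.

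\textbf{Capacity Constraints:}
Tampubolon and Boche \cite{TB} proposed \emph{resource-centric} pricing, in which every resource adapts its price to its own congestion. They consider noisy mirror ascent with a common learning rate in a monotone game under Slater's condition. They bound the expected time-averaged violation of the capacities by $\mathcal{O}(T^{-1/2})$, and they ask about high-probability guarantees, asynchrony and mismatched learning rates. Their measure lets idle rounds offset overloaded ones, so it can be small while a resource is heavily overloaded half of the time.

\textbf{Problem Description:}
How much is lost by being resource-centric? We want to determine the efficiency and the protection against overload that resources can secure when they do not communicate and do not know the agents' utilities, action sets or learning algorithms.

\textbf{Our Contribution:}
We show that, measured against a polynomial-time planner in the worst case, nothing is lost.
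\begin{itemize}
\item Theorem \ref{thm:main} characterizes, for arbitrary resource costs, the benchmarks that can be attained. Each is either attained by local pricing or NP-hard for a central planner. No convexity, monotonicity or symmetry is assumed.
\item Theorem \ref{thm:convex} treats convex costs with an anonymous rule that stores one number per resource. It attains the optimal ratios of \cite{PG} without global information, and so beats all fixed local tolls for the polynomial latencies in Table \ref{tab}.
\item Theorem \ref{thm:cap} controls the whole distribution of the load of each resource, in any game, and identifies the best possible bound.
\end{itemize}
The guarantees hold run by run. They therefore hold with high probability whenever the agents' regret bounds do, and the participants need not share a learning rate.

\textbf{Relation to prior works:}
The closest work is \cite{PG}. It follows earlier centrally computed tolls for linear and polynomial latencies \cite{CKK,BV}. For integer loads, the charges in Theorem \ref{thm:convex} belong to the family of \cite{PG}. What is new there is that each resource learns the parameter by itself, and that fractional demands are allowed. Summing the agents' regrets against an optimal profile is the smoothness argument of \cite{Rough}. The comparison of a distribution with the product of its marginals underlies the correlation gap \cite{ADSY} and the centralized rounding algorithm of \cite{MS}. For monotone submodular objectives, a fixed auxiliary potential already gives the optimal ratio \cite{FW}. Our hardness proof adapts Feige's partition systems \cite{Feige}, as was done for particular objectives in \cite{DMMS,BFF,PG}. We know of no earlier local mechanism that attains the threshold for general costs.

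The follow-up works \cite{TB2,TCB} to \cite{TB} study convergence and congestion games for specified learning dynamics. For a single learner with long-term constraints \cite{MJY}, the methods of \cite{SV,YLL} avoid Slater's condition, but they also design the learner. Bernasconi, Castiglioni and Celli \cite{BCC} show that the usual primal-dual scheme can fail for a learner who is merely no-regret, and they require small regret on all intervals. We instead adapt the prices by the drawdown rule of portfolio theory and game-theoretic probability \cite{GZ,Dawid}. A related cancellation of scale-dependent errors appears in \cite{ZC}.

\section{Model Description and Preliminaries}
\textbf{Basic notations:}
We write $[n]=\{1,\dots,n\}$, $[s]_+=\max\{s,0\}$ and $\osc f=\max f-\min f$. The symbols $\Poi(v)$ and $\Bin(n,q)$ denote Poisson and binomial variables, independent when they occur together. The vector $(z^{(i)},w^{(-i)})$ is $w$ with its $i$-th entry replaced by $z^{(i)}$. For a distribution $\mu$ on a product set, $\mu^{(i)}$ is its $i$-th marginal and $\mu^{\otimes}$ is the product of its marginals.

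\subsection{Game with Shared Resources}
There are $N$ agents and $R$ resources. Agent $i$ has an action set $\X_i$ and a utility $u_i:\X\to[0,1]$, where $\X=\prod_i\X_i$. No further structure is assumed.

Resource $r$ has $n_r$ potential users. The action of user $i$ determines her \emph{demand} $a_r^{(i)}(x^{(i)})\in\D_r^{(i)}$, where $0\in\D_r^{(i)}$ means no use. The demand vector is $a_r(x)\in\D_r:=\prod_i\D_r^{(i)}$. We consider two settings.
\begin{itemize}
\item \emph{Finite demands.} The $\D_r^{(i)}$ are arbitrary finite sets, and the resource has an arbitrary cost $c_r:\D_r\to\real$. This includes weighted congestion games and costs that depend on the identities of the users.
\item \emph{Additive demands.} Here $\D_r=[0,1]^N$, and only the \emph{load} $|w|=\sum_iw^{(i)}$ of a demand vector $w$ matters. This includes both divisible and indivisible use.
\end{itemize}

\subsection{Agents' Behaviour in the Repeated Game}
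In round $t\in[T]$, resource $r$ posts \emph{charges} $P_{r,t}^{(i)}:\D_r\to\real$ for its potential users. The charge to $i$ vanishes when her demand is $0$. The agents then play $X_t\in\X$, and resource $r$ observes $W_{r,t}=a_r(X_t)$. Agent $i$ receives $\pi_t^{(i)}(X_t)$, where
\[
\pi_t^{(i)}(x)=u_i(x)-\sum_rP^{(i)}_{r,t}(a_r(x)).
\]
A charge is everything that the agent loses at the resource. If the resource causes a physical delay, the toll is the charge minus the cost of that delay. A mechanism is \emph{resource-centric} if the charges of $r$ depend only on its own parameters and on $W_{r,1},\dots,W_{r,t-1}$.

The agents enter our results only through their regrets
\[
\Reg^{(i)}=\sup_{y^{(i)}\in\X_i}\sum_{t=1}^T\big[\pi_t^{(i)}(y^{(i)},X_t^{(-i)})-\pi_t^{(i)}(X_t)\big],\qquad \Reg=\sum_i\Reg^{(i)}.
\]
A mechanism should not protect the resources by driving the agents away. We therefore also track the utility, charges excluded, that they forgo relative to a profile $y$:
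\[
\Loss(y)=\sum_{t=1}^T\sum_i\big[u_i(y^{(i)},X_t^{(-i)})-u_i(X_t)\big].
\]
The utilities are \emph{separable} if each $u_i$ depends only on $x^{(i)}$. In that case $\Loss(y)$ is the total loss of welfare relative to $y$. In a classical congestion game, $u\equiv0$ and $\Loss\equiv0$.

A \emph{mixed profile} $y$ consists of finitely supported distributions on the $\X_i$. We extend $\Loss$ to mixed profiles by taking expectations. For additive demands, $m_r(y)$ denotes the expected load of $r$ under $y$.

\subsection{Decoupling Bounds}
\begin{definition}
Let $\D$ be a finite product set and $c,\hat c:\D\to\real$. We call $\hat c$ a \emph{decoupling bound} for $c$ if
\begin{equation}\label{eq:dec}
\E_{\mu^\otimes}[c]\le\E_\mu[\hat c]\qquad\text{for every distribution $\mu$ on $\D$.}
\end{equation}
For $c\ge0$, let $\alpha(c)$ be the least $\alpha\ge1$ for which $\alpha c$ is a decoupling bound for $c$, and let $\alpha(c)=\infty$ if there is none.
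\end{definition}
Condition \eqref{eq:dec} concerns a single resource and does not refer to the game.

\section{Price Mechanism}
A unit price posted in advance cannot prevent overload. Suppose that $N$ agents with $u\equiv0$ each choose one of two resources of capacity $N/2$. If all take the cheaper one and break ties alike, nobody has positive regret, yet one resource carries twice its capacity in every round. Our charges therefore depend on the current demands. We describe one resource and drop the index $r$.

\textbf{General Costs:}
The resource keeps a distribution $\mu$ on $\D$, which represents its guess of how a planner would use it. Given $w\in\D$ and $q\in[0,1]$, let $Y_q$ have independent entries, where $Y_q^{(j)}$ equals $w^{(j)}$ with probability $q$ and is otherwise drawn from $\mu^{(j)}$. The charge is
\begin{equation}\label{eq:charge}
P^{(i)}_\mu(w)=\int_0^1\E\big[c(w^{(i)},Y_q^{(-i)})-c(0,Y_q^{(-i)})\big]\,dq .
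\end{equation}
An agent thus pays her marginal cost in a crowd that is partly real and partly guessed. If $\mu$ is concentrated at $0$, this is Owen's formula for the Shapley value \cite{Owen}. Algorithm \ref{alg:gen} learns $\mu$ by exponential weights. It favours those demand vectors whose total charge under unilateral deviations has been high compared with their benchmark cost.

\begin{algorithm}[h]
\caption{Finite demands, arbitrary cost}\label{alg:gen}
\begin{algorithmic}
\REQUIRE Horizon $T$, cost $c$, decoupling bound $\hat c$, a positive number $B\ge n\osc c+\osc\hat c$
\STATE Let $\mu_1$ be uniform on $\D$ and $\gamma=B^{-1}\sqrt{8\ln|\D|/T}$
\FOR{$t=1,\dots,T$}
\STATE Post the charges $P_{\mu_t}$ and observe $W_t$
\STATE $G_t(z)\gets\sum_iP^{(i)}_{\mu_t}(z^{(i)},W_t^{(-i)})-\hat c(z)$ and $\mu_{t+1}(z)\propto\mu_t(z)\,e^{\gamma G_t(z)}$ for $z\in\D$
\ENDFOR
\end{algorithmic}
\end{algorithm}

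One round takes a number of arithmetic operations polynomial in $n$ and $|\D|$. Suppose that the demands are integers in $[0,D]$ and that $c$ and $\hat c$ depend only on their sum. Then the number is polynomial in $n$ and $D$. Indeed, $\mu_t$ is a product measure reweighted by a function of the sum, so its marginals follow by convolution. So does the integrand in \eqref{eq:charge}, which is a polynomial in $q$ of degree less than $n$.

\textbf{Convex Costs:}
For additive demands, the guess can be a single number $v\ge0$. Let $c:[0,\infty)\to\real$ be convex, non-decreasing and of at most exponential growth. Put $\nabla c(k)=c(k+1)-c(k)$, and define
\begin{equation}\label{eq:g}
\bar c(v)=\E\,c(\Poi(v)),\qquad g_v(k)=\int_0^1\E\,\nabla c\big(\Bin(k-1,q)+\Poi((1-q)v)\big)\,dq\quad(k\ge1).
\end{equation}
Let $\Psi_v$ be the continuous function with $\Psi_v(0)=0$ and slope $g_v(k)$ on $[k-1,k]$. The charge and the price of one further unit are
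\begin{equation}\label{eq:anon}
P^{(i)}_{c,v}(w)=\Psi_v(|w|)-\Psi_v(|w|-w^{(i)}),\qquad h_v(L)=\Psi_v(L+1)-\Psi_v(L).
\end{equation}
These charges are anonymous: they depend only on the agent's demand and on the load.

\begin{algorithm}[h]
\caption{Additive demands, convex cost}\label{alg:convex}
\begin{algorithmic}
\REQUIRE Horizon $T$, cost $c$, a positive number $G\ge\max_{L,v\in[0,N]}|h_v(L)-\bar c'(v)|$
\STATE Let $v_1=0$ and $\gamma=N/(G\sqrt T)$
\FOR{$t=1,\dots,T$}
\STATE Post the charges $P_{c,v_t}$ and observe the load $L_t$
\STATE Let $v_{t+1}$ be the projection of $v_t+\gamma\,(h_{v_t}(L_t)-\bar c'(v_t))$ onto $[0,N]$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\textbf{Capacities:}
A resource with capacity $b\in[0,N]$ fixes $v=b$ and learns the cost function instead. For each level $k$ it keeps an account $K_k$, which grows when the load above $k$ exceeds its Poisson value. Half of the record balance $K_k^*$ is never put at stake. A high price is then always backed by a large surplus, and this surplus covers the additional regret that the high price permits.

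\begin{algorithm}[h]
\caption{Additive demands, capacity constraint}\label{alg:cap}
\begin{algorithmic}
\REQUIRE Horizon $T$, capacity $b$, regret scale $\rho\ge\sqrt T$
\STATE Let $K_{k,1}=K^*_{k,1}=1$ for $k=0,\dots,N-1$
\FOR{$t=1,\dots,T$}
\STATE $\lambda_{k,t}\gets(K_{k,t}-K^*_{k,t}/2)/(2\rho)$ and $c_t(L)\gets\frac1N\sum_k\lambda_{k,t}[L-k]_+$
\STATE Post the charges $P_{c_t,b}$ and observe the load $L_t$
\STATE $\xi_{k,t}\gets\frac1N\big([L_t-k]_+-\E[\Poi(b)-k]_+\big)$
\STATE $K_{k,t+1}\gets K_{k,t}+\lambda_{k,t}\xi_{k,t}$ and $K^*_{k,t+1}\gets\max\{K^*_{k,t},K_{k,t+1}\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The level $k=0$ contributes an ordinary unit price, as in \cite{TB}. The higher levels discourage herding.

\section{Non-asymptotic Guarantee of the Price Mechanism}
We compare the average cost of the play with the benchmark $\min_y\sum_r\hat c_r(a_r(y))$. The following dichotomy is the main result.

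\begin{theorem}\label{thm:main}
Consider finite demands.
\begin{enumerate}
\item[(i)] Let each resource $r$ run Algorithm \ref{alg:gen} with a decoupling bound $\hat c_r$ for $c_r$. Then, in every game, for every sequence of play and every $y\in\X$,
\[
\frac1T\sum_{t=1}^T\sum_rc_r(W_{r,t})+\frac{\Loss(y)}T\le\sum_r\hat c_r(a_r(y))+\frac{\Reg}T+\sum_rB_r\sqrt{\frac{\ln|\D_r|}{2T}} .
\]
\item[(ii)] Suppose that $\hat c$ is not a decoupling bound for $c$. Consider explicitly given finite games with $u\equiv0$ in which every resource has cost $c$. Unless $\mathrm P=\mathrm{NP}$, there is $\varepsilon>0$ such that no polynomial-time algorithm finds in every such game a profile $x$ with
\[
\sum_rc(a_r(x))\le\min_{y\in\X}\sum_r\hat c(a_r(y))+\varepsilon R .
\]
\end{enumerate}
\end{theorem}

Appendix \ref{app:main} contains the proof. Part (i) rests on an identity for the charges \eqref{eq:charge}. If each user in turn contemplates redrawing her demand from $\mu^{(i)}$, her expected savings, summed over the users, equal $c(w)-\E_{\mu^\otimes}[c]$. Unilateral deviations depend only on marginals, so the guess $\mu$ may be correlated. The resource can therefore hedge against all demand vectors that the unknown optimum might place on it.

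\textbf{On Approximation Ratios:}
Let $\mathcal C$ be any class of non-negative costs, let $\alpha(\mathcal C)=\sup_{c\in\mathcal C}\alpha(c)$, and let $u\equiv0$. If $\alpha(\mathcal C)$ is finite, part (i) bounds the average cost of no-regret learners by $\alpha(\mathcal C)$ times the optimum, plus a vanishing term. By part (ii), every smaller ratio is NP-hard. This limit applies to mechanisms too, because the best round of a simulated play is no worse than the average. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time mechanism brings efficient learners to a smaller ratio within polynomially many rounds, whatever it knows about the game.

\textbf{Weighted Congestion Games:}
Let the demands be non-negative weights, which may vary with the agent, the resource and the action. Let $c(w)=|w|\,\ell(|w|)$, where the latency $\ell$ is a polynomial of degree at most $d$ with non-negative coefficients. Makarychev and Sviridenko \cite{MS} proved that $\E_{\mu^\otimes}|w|^p\le\E[\Poi(1)^p]\,\E_\mu|w|^p$ for all $p\ge1$ and all distributions $\mu$ of non-negative vectors. Hence $\alpha(\mathcal C)$ is at most the Bell number $\E[\Poi(1)^{d+1}]$. Taking $\mu$ uniform on $n$ unit vectors and letting $n\to\infty$ gives equality.

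In general, \eqref{eq:charge} may require subsidies, but here they can be avoided. For $c(w)=|w|^p$ with an integer $p\ge1$, the integrand in \eqref{eq:charge} is at least $w^{(i)}\E(w^{(i)}+|Y_q^{(-i)}|)^{p-1}\ge w^{(i)}(q|w|)^{p-1}$, by Jensen's inequality. Thus $(d+1)P_\mu^{(i)}(w)\ge w^{(i)}\ell(|w|)$. Multiplying $c$ and $\hat c$ by $d+1$ gives the same ratio with non-negative tolls.

\textbf{Anonymous Charges:}
For convex costs, a resource only needs to observe its load $L_{r,t}=|W_{r,t}|$.

\begin{theorem}\label{thm:convex}
Consider additive demands, and let each resource run Algorithm \ref{alg:convex}. Then, for every sequence of play and every mixed profile $y$,
\[
\frac1T\sum_{t=1}^T\sum_rc_r(L_{r,t})+\frac{\Loss(y)}T\le\sum_r\E\,c_r\big(\Poi(m_r(y))\big)+\frac{\Reg}T+\frac{N\sum_rG_r}{\sqrt T}.
\]
\end{theorem}

In an unweighted congestion game with convex $c(k)=k\ell(k)$, this gives the ratio $\sup_{k\ge1}\bar c(k)/c(k)$, which is the optimal ratio of \cite{PG}. The toll $g_v(k)-\ell(k)$ is non-negative, since $g_v(k)$ is non-decreasing in $v$ and $g_0(k)=c(k)/k$ by \eqref{eq:stein} below.

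\textbf{Resource Sustainability:}
Under Algorithm \ref{alg:cap}, the total charge of an agent in a round lies in $[0,M]$, where $M=\max_t\frac1N\sum_{r,k}\lambda_{r,k,t}$. This bound is not fixed in advance, so we must say how regret scales with it.

\begin{assum}\label{as:reg}
Every agent satisfies $\Reg^{(i)}\le\rho\,(1+M)$.
\end{assum}

This says that regret is proportional to the range of the payoffs. Suppose that an algorithm has regret at most $\rho_0$ at all times up to $T$ for payoffs of unit range. If it is rescaled and restarted whenever the posted range passes a power of two, it satisfies Assumption \ref{as:reg} with $\rho=4\rho_0$. We call a mixed profile $y$ \emph{feasible} if $m_r(y)\le b_r$ for all $r$.

\begin{theorem}\label{thm:cap}
Consider additive demands.
\begin{enumerate}
\item[(i)] Suppose that a feasible mixed profile exists, and let each resource run Algorithm \ref{alg:cap}. Put $\Lambda=\ln(4N(T+\rho+R))$. On every run that satisfies Assumption \ref{as:reg},
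\begin{equation}\label{eq:icx}
\frac1T\sum_{t=1}^Tf(L_{r,t})\le\E f(\Poi(b_r))+\frac{5N\rho\Lambda}T
\end{equation}
for all $r$ and all convex, non-decreasing, $1$-Lipschitz $f:[0,\infty)\to\real$. Moreover, $\Loss(y)\le N(\rho+R)$ for every feasible $y$.
\item[(ii)] For all integers $1\le b\le N$, there is a game with capacities $b_r=b$ and a feasible mixed profile that has the following property. For every sequence of play and every $f$, some resource satisfies $\frac1T\sum_tf(L_{r,t})\ge\E f(\Bin(N,b/N))$.
\end{enumerate}
\end{theorem}

For the functions in part (i), the bound in part (ii) tends to $\E f(\Poi(b))$ as $N\to\infty$. So the Poisson term in \eqref{eq:icx} cannot be lowered. Theorems \ref{thm:convex} and \ref{thm:cap} are proved in Appendix \ref{app:rest}.

For $\rho=\mathcal O(\sqrt T)$, the choice $f(L)=L$ bounds the violation measured in \cite{TB} by $\mathcal O(T^{-1/2}\ln T)$, without concavity, monotonicity or Slater's condition. For an integer capacity $b$, the choice $f(L)=[L-b]_+$ bounds the overload without cancellation. Its leading term is
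\begin{equation}\label{eq:over}
\E[\Poi(b)-b]_+=b\cdot\frac{b^be^{-b}}{b!}\le\sqrt{\frac b{2\pi}}.
\end{equation}

\begin{remark}[Size of the charges]\label{rem:size}
In a general game, the proof gives $M\le1+(T+R)/\rho$. Much more holds for finite action sets and separable utilities. Let $\lambda^*$ be an optimal multiplier of the linear program that maximizes welfare over feasible mixed profiles. Then $M\le1+R/\rho+5\Lambda\|\lambda^*\|_1$, which is logarithmic in $T$.
\end{remark}

\begin{remark}[Asynchronous updates]\label{rem:async}
Each resource may keep its charges fixed over its own blocks of at most $\tau\le T$ rounds and apply the summed update at the end of each block. With $\gamma$ divided by $\sqrt\tau$, the last terms in Theorems \ref{thm:main}(i) and \ref{thm:convex} grow by the factor $\sqrt\tau$. Theorem \ref{thm:cap}(i) is unchanged if $\rho\ge\sqrt{\tau T}$.
\end{remark}

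\section{Numerical Illustration}
The values in this section are closed-form evaluations or are quoted from the literature.

\textbf{Polynomial Latencies:}
For $\ell(k)=k$, equation \eqref{eq:g} gives $g_v(k)=k+v$ and $\bar c(v)=v^2+v$. The toll is therefore $v_t$, and Algorithm \ref{alg:convex} becomes
\[
v_{t+1}=(1-\gamma)v_t+\gamma L_t,\qquad\gamma=T^{-1/2}.
\]
A toll equal to a moving average of the resource's own load thus attains the optimal ratio $2$. For $\ell(k)=k^2$, the toll is $(k+2)v_t+v_t^2$. Table \ref{tab} compares the ratios for unweighted games.

\begin{table}[h]
\centering
\begin{tabular}{ccccc}
\toprule
Degree&No tolls \cite{Aland}&Best fixed local tolls \cite{PCFM}&Central tolls \cite{PG}&Algorithm \ref{alg:convex} (local)\\
\midrule
1&2.50&2.012&2&2\\
2&9.58&5.101&5&5\\
3&41.54&15.551&15&15\\
4&267.6&55.452&52&52\\
\bottomrule
\end{tabular}
\caption{Worst-case ratio of the long-run cost of no-regret play to the optimal cost.}\label{tab}
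\end{table}

\textbf{Overload:}
By \eqref{eq:over}, the long-run overload is at most $36.8\%$, $12.6\%$ and $4.0\%$ of the capacity for $b=1$, $10$ and $100$, respectively, whatever the number of agents. In the herding example of Section 3, unit prices leave an average overload of $50\%$ at every capacity.

\section{Concluding Remarks}
A resource that learns from its own history needs no global information to meet any resource-wise benchmark that an efficient planner can guarantee. The gap between local and central tolls comes from keeping the local tolls fixed. The same charges turn a capacity into an optimal bound on the distribution of the load.

Our guarantees concern time averages, and their optimality refers to unrestricted action sets. For special action sets, such as matroid bases or convex sets, a planner can do better, and we have not determined how far local pricing can follow. It is also open whether anonymous charges suffice in Theorem \ref{thm:main} for all symmetric costs.

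\appendix
\section{Proof of Theorem \ref{thm:main}}\label{app:main}
For charges $P$ and demand vectors $w,z$, define
\[
\Delta_P(w,z)=\sum_i\big[P^{(i)}(w)-P^{(i)}(z^{(i)},w^{(-i)})\big].
\]
Comparing each agent $i$ with the action $y^{(i)}$ and summing over $i$ gives
\begin{equation}\label{eq:basic}
\Loss(y)+\sum_r\sum_{t=1}^T\Delta_{P_{r,t}}(W_{r,t},a_r(y))\le\Reg\qquad\text{for all }y\in\X.
\end{equation}
Each resource must bound its own terms from below without knowing $a_r(y)$. The next lemma makes this possible. All lemmas are proved in Appendix \ref{app:lem}.

\begin{lemma}\label{lem:id}
For every distribution $\mu$ on $\D$ and every $w\in\D$,
\[
\E_{Z\sim\mu}\,\Delta_{P_\mu}(w,Z)=c(w)-\E_{\mu^\otimes}[c].
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Fix a resource and put $S_t=\sum_iP^{(i)}_{\mu_t}(W_t)$. By the definition of $G_t$,
\[
\Delta_{P_{\mu_t}}(W_t,z)=S_t-G_t(z)-\hat c(z)\qquad\text{for all }z\in\D.
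\]
Average this over $z\sim\mu_t$. Lemma \ref{lem:id} and \eqref{eq:dec} give
\[
S_t-\E_{\mu_t}[G_t]=c(W_t)-\E_{\mu_t^\otimes}[c]+\E_{\mu_t}[\hat c]\ge c(W_t).
\]
Consequently, for all $z\in\D$,
\begin{equation}\label{eq:step}
\Delta_{P_{\mu_t}}(W_t,z)\ge c(W_t)-\hat c(z)-\big(G_t(z)-\E_{\mu_t}[G_t]\big).
\end{equation}
By \eqref{eq:charge}, a change of $z^{(i)}$ changes $P^{(i)}_{\mu_t}(z^{(i)},W_t^{(-i)})$ by at most $\osc c$. Hence $\osc G_t\le B$. As in the usual analysis of exponential weights \cite{CBL}, Hoeffding's lemma yields
\[
\ln\frac{\mu_{t+1}(z)}{\mu_t(z)}=\gamma G_t(z)-\ln\E_{\mu_t}e^{\gamma G_t}\ge\gamma\big(G_t(z)-\E_{\mu_t}[G_t]\big)-\frac{\gamma^2B^2}8.
\]
The left side sums over $t$ to at most $\ln|\D|$. Therefore
\[
\sum_t\big(G_t(z)-\E_{\mu_t}[G_t]\big)\le\frac{\ln|\D|}\gamma+\frac{\gamma B^2T}8=B\sqrt{\frac{T\ln|\D|}2}.
\]
(If $|\D|=1$, the left side is $0$.) Sum \eqref{eq:step} over $t$ with $z=a_r(y)$, insert the result into \eqref{eq:basic} for each $r$, and divide by $T$.
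\end{proof}

For part (ii) we use the multi-prover system of Feige \cite[Section 2]{Feige}, in the label cover form also used in \cite{DMMS,BFF}.

\begin{proposition}[Feige]\label{prop:feige}
For all $n\ge2$ and $\delta>0$ there are finite sets $\Sigma,\Sigma'$ for which the following problem is NP-hard. The input consists of a vertex set $V$, a list $E$ of $n$-tuples $e=(e_1,\dots,e_n)$ of distinct vertices, and maps $p_{e,j}:\Sigma\to\Sigma'$. For a labelling $x:V\to\Sigma$, put $\sigma_{e,j}=p_{e,j}(x(e_j))$. One must distinguish two cases.
\begin{itemize}
\item[] \emph{Yes:} some labelling has $\sigma_{e,1}=\dots=\sigma_{e,n}$ for every $e\in E$.
\item[] \emph{No:} for every labelling, $\sigma_{e,1},\dots,\sigma_{e,n}$ are pairwise distinct for at least a fraction $1-\delta$ of $E$.
\end{itemize}
\end{proposition}

\begin{lemma}\label{lem:gap}
Let $\mu$ be a distribution with rational weights on a finite set $\D=\prod_{j=1}^n\D^{(j)}$, where $n\ge2$, and let $\delta>0$. For a game with $\D_r=\D$ for all $r$, let $\nu_x$ be the law of $a_r(x)$ for a uniformly random resource $r$. It is NP-hard to distinguish games in which $\nu_x=\mu$ for some $x$ from games in which every $\nu_x$ is within total variation distance $\delta$ of $\mu^\otimes$.
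\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
We may assume $n\ge2$, by adding a user whose only demand is $0$. Since \eqref{eq:dec} fails, there are $\mu$ and $\varepsilon>0$ with $\E_{\mu^\otimes}[c]>\E_\mu[\hat c]+3\varepsilon$. By continuity, $\mu$ can be taken rational. Apply Lemma \ref{lem:gap} with $\delta\osc c\le\varepsilon$.

In the first case of the lemma, $\min_y\sum_r\hat c(a_r(y))\le R\,\E_\mu[\hat c]$. An algorithm as in the statement then returns a profile of cost at most $R(\E_\mu[\hat c]+\varepsilon)$. In the second case, every profile costs at least $R(\E_{\mu^\otimes}[c]-\varepsilon)>R(\E_\mu[\hat c]+2\varepsilon)$. The algorithm would thus distinguish the two cases.
\end{proof}

\section{Proofs of Theorems \ref{thm:convex} and \ref{thm:cap}}\label{app:rest}
The anonymous charges satisfy the following counterpart of Lemma \ref{lem:id}.

\begin{lemma}\label{lem:anon}
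Let $c$ be as in \eqref{eq:g} and $v\ge0$. Then $h_v\ge0$, and for all $w,z\in[0,1]^N$,
\[
\Delta_{P_{c,v}}(w,z)\ge c(|w|)-\bar c(v)+(v-|z|)\,h_v(|w|).
\]
If $c$ is $\kappa$-Lipschitz, all charges lie in $[0,\kappa]$.
\end{lemma}

The lower bound is affine in $|z|$. After inserting it into \eqref{eq:basic}, we may therefore average over a mixed profile $y$, which replaces $|a_r(y)|$ by $m_r(y)$.

\begin{proof}[Proof of Theorem \ref{thm:convex}]
Fix a resource. Put $m=m_r(y)\in[0,N]$ and $s_t=h_{v_t}(L_t)-\bar c'(v_t)$. The function $\bar c$ is convex, because $\bar c'(v)=\E\nabla c(\Poi(v))$ is non-decreasing. Hence
\begin{align*}
c(L_t)-\bar c(v_t)+(v_t-m)h_{v_t}(L_t)&=c(L_t)-\big[\bar c(v_t)+\bar c'(v_t)(m-v_t)\big]-(m-v_t)s_t\\
&\ge c(L_t)-\bar c(m)-(m-v_t)s_t.
\end{align*}
As in \cite{Zink}, the update gives $(v_{t+1}-m)^2\le(v_t-m)^2-2\gamma(m-v_t)s_t+\gamma^2G^2$. Summing,
\[
\sum_t(m-v_t)s_t\le\frac{N^2}{2\gamma}+\frac{\gamma G^2T}2=NG\sqrt T .
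\]
The claim follows from Lemma \ref{lem:anon} and \eqref{eq:basic}.
\end{proof}

For Theorem \ref{thm:cap} we also need to control the accounts.

\begin{lemma}\label{lem:acc}
Let $\eta>0$ and $|\eta\xi_t|\le1/2$ for all $t$. Let $K_1=1$, $K_t^*=\max_{s\le t}K_s$, $\lambda_t=\eta(K_t-K_t^*/2)$ and $K_{t+1}=K_t+\lambda_t\xi_t$. Put $K^*=K^*_{T+1}$. Then
\[
0<\lambda_t\le\frac{\eta K^*}2\quad(t\le T),\qquad\sum_{t=1}^T\lambda_t\xi_t\ge\frac{K^*}2-1,\qquad\sum_{t=1}^T\xi_t\le\frac2\eta\ln K^*+\eta\sum_{t=1}^T\xi_t^2 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:cap}]
(i) We have $|\xi_{r,k,t}|\le1$, so Lemma \ref{lem:acc} applies to each of the $NR$ accounts with $\eta=1/(2\rho)$. In particular, the prices are positive and each $c_t$ is convex and non-decreasing. Let $S=\sum_{r,k}K^*_{r,k,T+1}$, and let $y$ be feasible.

Use Lemma \ref{lem:anon} with $v=b_r$. The term $(b_r-m_r(y))h_{b_r}$ is non-negative, and $c_t(L_{r,t})-\bar c_t(b_r)=\sum_k\lambda_{r,k,t}\xi_{r,k,t}$. Thus \eqref{eq:basic} and Lemma \ref{lem:acc} give
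\[
\Reg\ge\Loss(y)+\sum_{r,k,t}\lambda_{r,k,t}\xi_{r,k,t}\ge\Loss(y)+\frac S2-NR.
\]
Lemma \ref{lem:acc} also gives $M\le S/(4N\rho)$. By Assumption \ref{as:reg}, $\Reg\le N\rho+S/4$. Together,
\begin{equation}\label{eq:key}
\Loss(y)+\frac S4\le N(\rho+R).
\end{equation}
This proves the bound on $\Loss(y)$. Since $\Loss(y)\ge-NT$, it also gives $S\le e^\Lambda$. The last inequality of Lemma \ref{lem:acc}, with $T\le\rho^2$ and $\Lambda\ge1$, now yields
\begin{equation}\label{eq:xi}
\sum_t\xi_{r,k,t}\le4\rho\Lambda+\frac T{2\rho}\le5\rho\Lambda .
\end{equation}
This is \eqref{eq:icx} for $f(L)=[L-k]_+$ with $k=0,\dots,N-1$. For integers $k\ge N$ the inequality is trivial, since $L_{r,t}\le N$. A general $f$ lies below its linear interpolation at the integers. That interpolation has the same Poisson expectation as $f$ and has the form $f(0)+\sum_{k\ge0}\beta_k[L-k]_+$ with $\beta_k\ge0$ and $\sum_k\beta_k\le1$. So \eqref{eq:icx} follows.

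(ii) Let $\X_i=[N]$ and $u\equiv0$. Take one resource for each tuple $(S_1,\dots,S_N)$ of $b$-element subsets of $[N]$. Agent $i$ places demand $1$ on it if $x^{(i)}\in S_i$, and $0$ otherwise. The uniform mixed profile gives every resource the expected load $b$. Under any profile $x$, the load of a uniformly random resource has the law of $\Bin(N,b/N)$. The mean of $\frac1T\sum_tf(L_{r,t})$ over the resources is therefore $\E f(\Bin(N,b/N))$.
\end{proof}

\begin{proof}[Proof of Remarks \ref{rem:size} and \ref{rem:async}]
The general bound on $M$ follows from $M\le S/(4N\rho)$ and $S\le e^\Lambda$. In the separable case, let $y$ solve the linear program. Duality gives
\[
\sum_iu_i(x^{(i)})-\sum_r\lambda_r^*(|a_r(x)|-b_r)\le\sum_i\E u_i(y^{(i)})\qquad\text{for all }x\in\X.
\]
Summing over $x=X_1,\dots,X_T$ and using \eqref{eq:xi} with $k=0$, we get $\Loss(y)\ge-5N\rho\Lambda\|\lambda^*\|_1$. Now \eqref{eq:key} bounds $S$, and hence $M$, as claimed.

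For Remark \ref{rem:async}, treat each block as one update. The block lengths satisfy $\sum_j\tau_j^2\le\tau T$. So $T$ becomes $\tau T$ in the three second-order terms $\gamma B^2T/8$, $\gamma G^2T/2$ and $T/(2\rho)$. Lemma \ref{lem:acc} applies to the block sums because $\tau\le\rho$.
\end{proof}

\section{Proofs of the Lemmas}\label{app:lem}
\begin{proof}[Proof of Lemma \ref{lem:id}]
Let $H(q)=\E\,c(Y_q)$, so that $H(1)=c(w)$ and $H(0)=\E_{\mu^\otimes}[c]$. The law of $Y_q$ is the product of the measures $q\delta_{w^{(i)}}+(1-q)\mu^{(i)}$. By the product rule,
\[
H'(q)=\sum_i\E\big[c(w^{(i)},Y_q^{(-i)})-c(Z^{(i)},Y_q^{(-i)})\big],
\]
where $Z\sim\mu$ is independent of $Y_q$. The law of $Y_q^{(-i)}$ does not depend on $w^{(i)}$. By \eqref{eq:charge}, the integral of the $i$-th term over $[0,1]$ is therefore $P_\mu^{(i)}(w)-\E P_\mu^{(i)}(Z^{(i)},w^{(-i)})$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gap}]
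Write $\mu$ as the uniform distribution on a finite list $\Omega$ of elements of $\D$. Take an instance of Proposition \ref{prop:feige}. The agents are the vertices, and each has the action set $\Sigma$. There is one resource $(e,\omega)$ for each $e\in E$ and each map $\omega:\Sigma'\to\Omega$. Its $j$-th user is $e_j$, whose demand under the profile $x$ is the $j$-th entry of $\omega(\sigma_{e,j})$. This demand depends only on her own action. The number of resources is $|E||\Omega|^{|\Sigma'|}$, which is linear in $|E|$.

Fix $x$ and $e$, and draw $\omega$ uniformly. The vectors $\omega(\sigma)$, $\sigma\in\Sigma'$, are then independent with law $\mu$. So the demand vector has law $\mu$ if the $\sigma_{e,j}$ all coincide, and law $\mu^\otimes$ if they are pairwise distinct. Averaging over $e$ maps the two cases of Proposition \ref{prop:feige} to the two cases of the lemma.
\end{proof}

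\begin{proof}[Proof of Lemma \ref{lem:anon}]
We drop the index $v$ and put $g(0)=0$. Since $\nabla c$ is non-negative and non-decreasing, so is $g$. Hence $\Psi$ is convex and non-decreasing, and $h\ge0$. If $c$ is $\kappa$-Lipschitz, then $g\le\kappa$, which bounds the charges.

For an integer $k\ge0$, let $H(q)=\E\,c(\Bin(k,q)+\Poi((1-q)v))$. Then
\[
H'(q)=k\,\E\nabla c\big(\Bin(k-1,q)+\Poi((1-q)v)\big)-v\,\E\nabla c\big(\Bin(k,q)+\Poi((1-q)v)\big),
\]
where the first term is absent for $k=0$. Integration gives the Poisson Stein equation \cite{Barbour}, which is also the recursion of \cite{PG}:
\begin{equation}\label{eq:stein}
kg(k)-vg(k+1)=c(k)-\bar c(v).
\end{equation}
Write $L=|w|=k+\theta$ with an integer $k$ and $0\le\theta<1$. By convexity of $\Psi$ and $z^{(i)}\le1$,
\begin{equation}\label{eq:dev}
P^{(i)}(z^{(i)},w^{(-i)})=\Psi(L-w^{(i)}+z^{(i)})-\Psi(L-w^{(i)})\le\Psi(L+z^{(i)})-\Psi(L)\le z^{(i)}h(L).
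\end{equation}
Since $w^{(i)}\le1$, the actual charge is
\[
P^{(i)}(w)=g(k)w^{(i)}+\big(g(k+1)-g(k)\big)\min\{w^{(i)},\theta\}.
\]
We claim that $\sum_i\min\{w^{(i)},\theta\}\ge(k+1)\theta$. This is clear if at least $k+1$ demands exceed $\theta$. Otherwise $\sum_i[w^{(i)}-\theta]_+\le k(1-\theta)$, and the sum in question is at least $L-k(1-\theta)=(k+1)\theta$. It follows that
\[
\sum_iP^{(i)}(w)\ge(1-\theta)\,kg(k)+\theta\,(k+1)g(k+1).
\]
Moreover, $h(L)=(1-\theta)g(k+1)+\theta g(k+2)$. Using \eqref{eq:stein} at $k$ and $k+1$, and then the convexity of $c$, we obtain
\[
\sum_iP^{(i)}(w)-vh(L)\ge(1-\theta)c(k)+\theta c(k+1)-\bar c(v)\ge c(L)-\bar c(v).
\]
Combining this with the sum of \eqref{eq:dev} over $i$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:acc}]
Let $C_t=K_t-K_t^*/2$. Then $C_t\le K_t^*/2$ and $K_{t+1}=K_t^*/2+C_t(1+\eta\xi_t)$. We show by induction, starting from $C_1=1/2$, that $C_t>0$ and
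\begin{equation}\label{eq:prod}
C_{t+1}K^*_{t+1}\ge C_tK_t^*(1+\eta\xi_t).
\end{equation}
If $K_{t+1}\le K_t^*$, then $C_{t+1}=C_t(1+\eta\xi_t)>0$ and \eqref{eq:prod} is an equality. Otherwise $K^*_{t+1}=K_{t+1}$ and $C_{t+1}=K_{t+1}/2>0$. In that case the inequality $(s+s')^2\ge4ss'$ gives
\[
C_{t+1}K^*_{t+1}=\tfrac12\big(K_t^*/2+C_t(1+\eta\xi_t)\big)^2\ge C_tK_t^*(1+\eta\xi_t).
\]
The first claim now follows from $\lambda_t=\eta C_t$. The second follows from $\sum_t\lambda_t\xi_t=K_{T+1}-1$ and $C_{T+1}>0$. Finally, \eqref{eq:prod} gives $(K^*)^2\ge2C_{T+1}K^*\ge\prod_t(1+\eta\xi_t)$. Taking logarithms and using $\ln(1+s)\ge s-s^2$ for $|s|\le1/2$ yields the third claim.
\end{proof}
\end{document}
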